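# Privacy Accounting at Polylogarithmic Cost in 1/δ: A Quasi-Polynomial Algorithm and ETH Lower Bounds for Correlated-Noise Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight privacy guarantees for training with correlated noise and balls-in-bins batching are obtained by Monte Carlo simulation, at a cost proportional to $1/\delta$. It has been asked whether a better sampler exists for general correlation matrices. We show that, with $b$ batches per epoch, $\delta$ can be computed to any fixed relative accuracy in time $(2+\log(1/\delta))^{O((1+\varepsilon+\log b)^2/\varepsilon)}$ times the number of rounds. For fixed $\varepsilon$, this is quasi-polynomial in $b$ and $\log(1/\delta)$ jointly. The algorithm uses an urn process to cover the region of large privacy loss by few halfspaces, and then runs importance sampling on the cover.

We also prove that a superpolynomial cost is unavoidable under the randomized Exponential Time Hypothesis (ETH). Nonnegative correlation matrices require time $b^{\Omega(\log\log b)}$. Signed matrices require time $b^{\Omega(\log b/\varepsilon)}$ on instances where our algorithm matches this exponent up to a factor of $\log\log b$.

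## 1 Introduction

Differentially private training benefits from two devices: forming batches at random, and correlating the noise across rounds (Kairouz et al., 2021). Using both makes the privacy parameters $(\varepsilon,\delta)$ hard to compute, because the rounds are no longer independent and composition theorems do not apply directly.

Choquette-Choo et al. (2025) addressed this for balls-in-bins batching, in which each record is assigned to one of $b$ batches and keeps it in every epoch. They write $\delta$ as an expectation and estimate it by simulation, following Wang et al. (2023). The answer is nearly exact for every nonnegative correlation matrix, but the number of samples grows as $1/\delta$. This excludes the cryptographically small values of $\delta$ that the definition of privacy calls for. In their Section 1.4, they ask whether a more careful sampler can do substantially better. Chua et al. (2025) give an importance sampler for independent noise and leave correlated noise open.

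We answer this question for every correlation matrix, and we bound how far any further improvement can go. The work has three parts.

**An outer approximation with few halfspaces:** We cover the region of large privacy loss by halfspaces that are almost as far from the origin as the region itself. Their number is that of a grid in dimension $O(\log^2 b)$, although the region has dimension up to $b$.

**An accountant with polylogarithmic cost:** Importance sampling (IS) on this cover estimates both directions of the privacy guarantee. The running time is polynomial in $\log(1/\delta)$, with degree $O(\log^2 b)$ for fixed $\varepsilon$.

**Lower bounds:** Under randomized ETH, no accountant runs in time polynomial in both $b$ and $\log(1/\delta)$, even for nonnegative matrices. For signed matrices the exponent $\log^2 b/\varepsilon$ is necessary, and the size of our cover is unconditionally optimal up to the constant in its exponent.

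## 2 Statistical Challenges in Correlated-Noise Accounting

Consider $E$ epochs of $b\ge2$ batches, so that there are $d=Eb$ rounds. Let $\mathbf C\in\mathbb R^{d\times d}$ be a lower-triangular correlation matrix and $\sigma$ the noise multiplier. Put
$$m_i=\frac1\sigma\sum_{j=0}^{E-1}\mathbf Ce_{i+jb},\qquad P=\frac1b\sum_{i=1}^bN(m_i,I),\qquad Q=N(0,I).$$
The likelihood ratio and the privacy loss are
$$L(x)=\frac1b\sum_{i=1}^be^{\langle m_i,x\rangle-|m_i|^2/2},\qquad \ell=\log L.$$
Given $\varepsilon>0$, our target is $\delta=\max(\delta_+,\delta_-)$, where
$$\delta_+=\mathbb E_Q(L-e^\varepsilon)_+,\qquad \delta_-=\mathbb E_Q(1-e^\varepsilon L)_+.$$

For any $\mathbf C$, the pair $(P,Q)$ describes the output with and without a record that contributes 1 in each of its rounds. When $\mathbf C$ is entrywise nonnegative, this record is the worst case (Choquette-Choo et al., 2025, Lemma 3.2). Then $\delta$ is the exact privacy parameter of the mechanism. Our algorithm accepts arbitrary vectors $m_i$ that are not all zero.

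**Naive Monte Carlo.** One can average $(1-e^\varepsilon/L)_+$ under $P$ and $(1-e^\varepsilon L)_+$ under $Q$. Both variables lie in $[0,1]$. Hence $O(\alpha^{-2}\delta^{-1}\log(1/\beta))$ samples give error $\alpha\delta$ with probability $1-\beta$. We would like to replace $1/\delta$ by a polynomial in $\log(1/\delta)$, a guarantee that Arief et al. (2021) call an *efficiency certificate*.

**Dominating Points.** The difficult quantity is $\delta_+$. It is governed by
$$\mathcal S=\{x:\ell(x)\ge\varepsilon\},\qquad r=\min_{x\in\mathcal S}|x|.$$
If $\mathcal S$ were a halfspace, we would shift the Gaussian to its nearest point, called its *dominating point*. For a union of halfspaces one uses a mixture of such shifts (Sadowsky and Bucklew, 1990). Arief et al. (2021) apply this construction to an outer approximation of the rare event, and we use that technique as well.

The cost of mixture IS grows with the number of halfspaces. Our set $\mathcal S$ has a curved boundary, and finding its nearest points is a nonconvex problem. A grid on the sphere gives a polynomial in $\log(1/\delta)$ of degree proportional to $b$. The task is to reduce this degree.

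**Related Work.** For independent noise, $L$ is a sum of independent terms, and Feldman and Shenfeld (2026) compute its distribution by convolution. Correlation removes this structure. Schuchardt and Kalinin (2026) give sampling-free upper bounds on $\delta$ for correlated noise, through Rényi divergences and conditional composition. These bounds carry no relative-error guarantee. They also show that exact evaluation of their Rényi sum is #P-hard, which does not rule out approximation. Dong and Ganesh (2026) extend Monte Carlo accounting to other batching schemes, with the same dependence on $\delta$.

The variable $L$ is a sum of correlated lognormals. Efficient estimators for its right tail are known when the covariance is fixed and the threshold grows (Asmussen et al., 2011). We need guarantees that are uniform over covariances. Bai et al. (2021) and Song and Fellouris (2025) give asymptotic conditions under which many mixture components can be dropped. Eldan (2018) controls large deviations through the complexity of the set of gradients. Lee et al. (2021) give a quasi-polynomial algorithm for the related problem of finding the mode of a Gaussian mixture.

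## 3 The Urn-Guided Accounting Framework

Throughout, let
$$\mu=\max_i|m_i|,\qquad B=5(1+\varepsilon+\log b),\qquad D=B^2/\varepsilon.$$
The parameter $D$ acts as an effective dimension. Restricting to the span of the $m_i$ takes $O(db^2)$ operations, after which we may assume $d\le b$. We count arithmetic operations, elementary functions, and uniform or Gaussian draws at unit cost.

If $\mu^2>8B/5$, then $\delta\ge1/(2b)$ by Lemma 1 below, and naive Monte Carlo is efficient. The case of interest is therefore
$$\mu^2\le 8B/5.\tag{1}$$

For $z\in\mathbb R^d$, let $q^z$ be the posterior distribution of the batch:
$$q^z_i=\tfrac1b\exp\big(\langle m_i,z\rangle-|m_i|^2/2-\ell(z)\big).$$
The following procedure generates the normal vector of one halfspace.

> **Urn($\eta$)**
>
> 1. Draw $R$ uniformly from $(0,B/\mu]$. Independently draw $N$ uniformly from $\{1,\dots,N_{\max}\}$, where $N_{\max}=\lceil576B^2/(\varepsilon\eta)^2\rceil$. Set $T_0=0$.
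> 2. For $n=0,\dots,N-1$, set $z_n=RT_n/|T_n|$, with $z_n=0$ if $T_n=0$. Draw $i_{n+1}\sim q^{z_n}$ and set $T_{n+1}=T_n+m_{i_{n+1}}$.
> 3. Return $T_N/|T_N|$, or any unit vector if $T_N=0$.

**Theorem 1 (Outer approximation).** *Assume (1), and let $\eta,\beta\in(0,1/2]$. For a suitable $M=(2/\eta)^{O(D)}\log(1/\beta)$, let $a_1,\dots,a_M$ be independent outputs of Urn($\eta$). With probability at least $1-\beta$,*
$$\mathcal S\subset\bigcup_{j=1}^M\{x:\langle a_j,x\rangle\ge(1-\eta)r\}.$$

The proof fixes a boundary point $x$ and compares the urn with independent draws from $q^x$. The average of those draws converges to the gradient of $\ell$ at $x$, as in Maurey's empirical method (Pisier, 1981). Its direction therefore eventually covers $x$. We change measure at the first time this happens, as is standard in sequential analysis (Siegmund, 1976).

The log-likelihood ratio at that time is at most a bounded overshoot plus the regret of the predictions $z_n$. These predictions follow the leader on a Euclidean ball, where curvature gives logarithmic regret (Huang et al., 2017). Here the regret is $O(D\log(2/\eta))$.

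> **Algorithm 1: Estimating $\delta$**
>
> If (1) fails, use naive Monte Carlo.
>
> **Stage 1 (Covering).** For a given $\eta$, draw $a_1,\dots,a_M$ as in Theorem 1, with failure probability $\beta/3$. By bisection on $[0,2B/\mu]$, approximate the least $t$ with $\max_j\ell(ta_j)\ge\varepsilon$ from above, to within $\eta\varepsilon/\mu$. Call the result $\hat r$.
>
> First do this with $\eta=1/2$, and call that result $r_0$. If $r_0^2\le13D$, use naive Monte Carlo. Otherwise repeat it with $\eta=D/r_0^2$.
>
> **Stage 2 (Mixture IS).** Let $\bar m=\frac1b\sum_im_i$ and $a_0=-\bar m/|\bar m|$, or any unit vector if $\bar m=0$. Sample $X$ from the uniform mixture of $N(\hat ra_j,I)$ over $0\le j\le M$. Its density relative to $Q$ is
> $$\tilde L(x)=\frac1{M+1}\sum_{j=0}^Me^{\hat r\langle a_j,x\rangle-\hat r^2/2}.$$
> Return the larger of the sample means of
> $$Z_+=\frac{(L(X)-e^\varepsilon)_+}{\tilde L(X)},\qquad Z_-=\frac{(1-e^\varepsilon L(X))_+}{\tilde L(X)}.$$

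**Theorem 2 (Efficiency certificate).** *Let $m_1,\dots,m_b\in\mathbb R^d$ be not all zero, let $\varepsilon>0$, and let $\alpha,\beta\in(0,1/2]$. With the sample sizes in Appendix B and with probability at least $1-\beta$, Algorithm 1 returns $\hat\delta$ satisfying $|\hat\delta-\delta|\le\alpha\delta$ within*
$$d\,\Big(2+\frac{\log(1/\delta)}{D}\Big)^{O(D)}\alpha^{-2}\log^3(1/\beta)$$
*operations. The implied constant is absolute.*

The algorithm needs no prior knowledge of $\delta$. The estimate-verify-release method of Wang et al. (2023) requires a failure probability of order $\delta$, which costs only further logarithmic factors. The proof also gives a large deviation bound that does not depend on $d$.

**Corollary 1.** *Under (1), $\ \big|\log(1/\delta)-r^2/2\big|=O\big(D\log(2+r^2/D)\big)$.*

## 4 Hard Instances

It is natural to ask for a running time polynomial in both $b$ and $\log(1/\delta)$. We rule this out under randomized ETH. We use the following consequence of that hypothesis (Impagliazzo et al., 2001): for some $c_0>0$, no bounded-error randomized algorithm decides 3-colorability of $V$-vertex graphs in time $O(2^{c_0V})$.

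**Theorem 3 (Hardness of accounting).** *Assume randomized ETH. There is $c>0$ such that the following holds for every fixed rational $\varepsilon>0$. Consider two-epoch instances in which $\mathbf C$ is invertible and all numbers have $O(\log b)$ bits. No bounded-error randomized algorithm approximates $\delta$ within a factor of 2 in time*

1. *$b^{c\log\log b}\cdot\mathrm{poly}(\log(1/\delta))$, even if $\mathbf C$ is nonnegative;*
2. *$\exp(c\log^2b/\varepsilon)\cdot\mathrm{poly}(\log(1/\delta))$ for signed $\mathbf C$, even if $\log(1/\delta)\le(\log b)^{O(1)}$.*

On the instances in part 2, Algorithm 1 takes $\exp(O(\log^2b\cdot\log\log b/\varepsilon))$ operations. The two exponents thus agree up to a factor of $\log\log b$, including in their dependence on $\varepsilon$.

The reduction starts from a mixture whose dominating points form a torus. A small change of the mixture weights brings those points that encode proper colorings slightly closer to the origin. With $b$ components, the torus can have dimension $\Theta(\log b)$ for nonnegative means and $\Theta(\log^2b/\varepsilon)$ for signed means. The same construction shows that Theorem 1 is optimal without any complexity assumption.

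**Proposition 1 (Optimality of the cover).** *There is an absolute $c>0$ with the following property. For every $\varepsilon>0$ and infinitely many $b$, some instance satisfying (1) requires at least $(1/\eta)^{c\log^2b/\varepsilon}$ halfspaces in any cover of the form in Theorem 1, for all $\eta\in[b^{-1/24},1/300]$.*

## 5 Discussion and Future Work

We have shown that nearly exact accounting for balls-in-bins batching takes quasi-polynomial time in $b$ and $\log(1/\delta)$ at each fixed $\varepsilon$. Under randomized ETH, it does not take polynomial time.

Three limitations remain. First, the bounds nearly match only for signed matrices. For nonnegative matrices there is a gap between $b^{\Omega(\log\log b)}$ and $b^{O(\log b\,\log\log(1/\delta))}$. Second, the constants in our exponent are large, and we do not claim a speedup at values such as $\delta=10^{-8}$. Stage 2 is unbiased for $\delta_+$ and $\delta_-$ with any $M$, so smaller covers could be studied empirically. Third, the algorithm is analyzed in exact arithmetic, whereas the lower bounds count bit operations.

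# Appendices

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendix C proves the results of Section 4.

## A Proofs for the Outer Approximation

The function $\ell$ is convex, $\ell(0)\le0$, and $\ell\le\varepsilon$ on the closed ball of radius $r$. We also use $B\ge5$, $D\ge5B$ and $D\ge5B/\varepsilon$. Write $\bar\Phi$ for the standard Gaussian tail.

**Lemma 1.** *If (1) fails, then $\delta_+\ge1/(2b)$. If (1) holds, then:*

*(a) $\varepsilon/\mu\le r\le B/\mu$.*

*(b) Let $\ell(x)=\varepsilon$, $v=\nabla\ell(x)=\sum_iq_i^xm_i$ and $\kappa=\langle v,x\rangle$. Then $\max_i\langle m_i,x\rangle\le B$, $\ \varepsilon\le\kappa\le B$, and $r|v|\le\kappa$.*

*(c) Let $x_*\in\mathcal S$ have norm $r$. If $\langle x_*,x\rangle\ge r^2$, then $\ell(x)\ge\varepsilon\langle x_*,x\rangle/r^2$.*

*(d) $\delta_+=\Omega\big(\varepsilon(1+r)^{-3}e^{-r^2/2}\big)$.*

*Proof.* Say $|m_1|=\mu$. The event $\{\langle m_1,x\rangle\ge\mu^2/2\}$ gives
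$$\delta_+\ge\frac{1-\bar\Phi(\mu/2)}b-e^\varepsilon\bar\Phi(\mu/2)\ge\frac1b-e^{\varepsilon-\mu^2/8}.$$
If (1) fails, this is at least $(1-1/e)/b$. Now assume (1), so that $\varepsilon+\log b+\mu^2/2\le B$. For every $x$,
$$\max_i\langle m_i,x\rangle-B+\varepsilon\le\ell(x)\le\mu|x|.$$
This proves (a), using $x=Bm_1/\mu^2$ for the upper bound. It also proves the first claim of (b), and hence $\kappa\le B$.

For the rest of (b), convexity gives $\ell(z)\ge\varepsilon+\langle v,z\rangle-\kappa$ for all $z$. Take $z=0$, and then $z=rv/|v|$.

At $x_*$ we have $r|v|\le\kappa\le r|v|$, so $v=\kappa x_*/r^2$. The same tangent inequality and $\kappa\ge\varepsilon$ give (c).

For (d), suppose first that $r\ge1$. By (c), $L-e^\varepsilon\ge\varepsilon/r^2$ on $\{\langle x_*,x\rangle\ge r^2+1\}$. This halfspace has measure $\bar\Phi(r+1/r)=\Omega(e^{-r^2/2}/r)$. If $r<1$, then $L-e^\varepsilon\ge\varepsilon$ on $\{\langle x_*,x\rangle\ge2r\}$, which has measure $\bar\Phi(2)$. ∎

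**Lemma 2.** *Assume (1). Fix $x$ with $\ell(x)=\varepsilon$, and fix $R\in[(1-\eta)r,(1-\eta/2)r]$. Let $\mathbb U$ be the law of step 2 of the urn, run indefinitely. Define*
$$X_n=\langle T_n,x\rangle-R|T_n|,\qquad \nu=\min\{n:X_n>0\}.$$
*Then $\mathbb U(\nu\le N_{\max})\ge\frac14e^{-35D}\eta^{2D}$.*

*Proof.* Let $\mathbb I$ be the law under which the indices are independent with distribution $q^x$. Under either law, $T_n$, $z_n$ and $\nu$ are the same functions of the indices. Take $v$ and $\kappa$ from Lemma 1(b), and put $h=B^2/\kappa^2\ge1$. Note that $R\mu\le B$.

*The likelihood ratio.* Define
$$g_n=R|T_{n+1}|-R|T_n|-\langle m_{i_{n+1}},z_n\rangle.$$
For $T\ne0$ we have $0\le|T+m|-|T|-\langle m,T\rangle/|T|\le|m|^2/(2|T|)$. Together with the triangle inequality, this gives
$$0\le g_n\le\min\Big\{2B,\ \frac{B^2}{2R|T_n|}\Big\}.\tag{2}$$
Since $\ell(z_n)\le\varepsilon=\ell(x)$, we have $\log(q_i^x/q_i^{z_n})\le\langle m_i,x-z_n\rangle$. When $\nu$ is finite, $X_{\nu-1}\le0$, and each increment of $X_n$ is at most $2B$. Hence
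$$\sum_{n<\nu}\log\frac{q^x_{i_{n+1}}}{q^{z_n}_{i_{n+1}}}\le X_\nu+\sum_{n<\nu}g_n\le2B+\sum_{n<\nu}g_n.\tag{3}$$

We now identify three events, each of $\mathbb I$-probability at least $3/4$.

*First event: $\nu\le n_1:=\lceil576h/\eta^2\rceil$.* Since $\kappa\ge\varepsilon$, we have $n_1\le N_{\max}$. By the definition of $q^x$,
$$\sum_iq_i^xe^{-\langle m_i,x\rangle}\le e^{-\varepsilon}.\tag{4}$$
We have $t^2\le2e^{-t}$ for $t\le0$, and $\langle m_i,x\rangle\le B$. Therefore $\sum_iq_i^x\langle m_i,x\rangle^2\le B^2+2\le2B^2$. For $A=T_{n_1}/n_1$, it follows that
$$\mathbb E_{\mathbb I}\big[\,|\langle A-v,x\rangle|+R|A-v|\,\big]\le3B/\sqrt{n_1}\le\eta\kappa/8.$$
Also $\kappa-R|v|\ge\eta\kappa/2$ by Lemma 1(b). So $X_{n_1}\le0$ forces the expression in brackets to be at least $\eta\kappa/2$. By Markov's inequality, this has probability at most $1/4$.

*Second event: $\sum_{n<n_0}g_n\le24D$, where $n_0=\lceil h\rceil\le2h$.* The sum is nonnegative. Its expectation is
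$$R\,\mathbb E_{\mathbb I}|T_{n_0}|-\sum_{n<n_0}\mathbb E_{\mathbb I}\langle v,z_n\rangle\le2n_0\kappa+B\sqrt{n_0}\le6B^2/\kappa\le6D.$$
Apply Markov's inequality again.

*Third event: $\langle T_n,x\rangle\ge n\varepsilon-2$ for all $n$.* By (4), $\exp(n\varepsilon-\langle T_n,x\rangle)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^2$ with probability at most $e^{-2}<1/4$.

*Conclusion.* Suppose all three events hold. If $4/\varepsilon<n<\nu$, then $R|T_n|\ge\langle T_n,x\rangle\ge n\varepsilon/2$, so (2) gives $g_n\le D/n$. The terms with $1\le n\le4/\varepsilon$ contribute at most $8B/\varepsilon$. Thus (3) is at most
$$2B+24D+\frac{8B}\varepsilon+D\Big(1+\log\frac{n_1}{n_0}\Big)\le35D+2D\log\frac1\eta,$$
where we used $n_1/n_0\le577/\eta^2$.

The stopped sequences with $\nu\le N_{\max}$ whose log-likelihood ratio obeys this bound therefore have total $\mathbb I$-probability at least $1/4$. Each has $\mathbb U$-probability at least $e^{-35D}\eta^{2D}$ times its $\mathbb I$-probability. Summing over them proves the lemma. ∎

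**Proof of Theorem 1.** Fix $x$ with $\ell(x)=\varepsilon$. By Lemma 1(a), $R$ falls in the interval of Lemma 2 with probability at least $\eta\varepsilon/(2B)$. If in addition $N=\nu$, the output $a$ satisfies $\langle a,x\rangle>R\ge(1-\eta)r$. Since $N$ is independent of $R$ and of the index sequence,
$$\Pr\big(\langle a,x\rangle\ge(1-\eta)r\big)\ge p_0:=\frac{\eta\varepsilon}{8BN_{\max}}e^{-35D}\eta^{2D}\ge(\eta/2)^{O(D)}.$$

We use the $\epsilon$-net theorem for halfspaces (Blumer et al., 1989). For any distribution on $\mathbb R^d$, a sample of size $O(p_0^{-1}(d\log(1/p_0)+\log(1/\beta)))$ meets every halfspace of probability at least $p_0$, except with probability $\beta$. Since $d\le b\le e^D$, this size is $(2/\eta)^{O(D)}\log(1/\beta)$.

Applying the theorem to the halfspaces $\{a:\langle a,x\rangle\ge(1-\eta)r\}$ shows that all points of $\{\ell=\varepsilon\}$ are covered simultaneously. Every point of $\mathcal S$ equals $tx$ for some such $x$ and some $t\ge1$, so it is covered too. ∎

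## B Proofs for the Efficiency Certificate

Suppose that the cover in Theorem 1 is valid. By convexity, the values $t\ge0$ with $\max_j\ell(ta_j)\ge\varepsilon$ form a half-line, whose endpoint is at least $r$. Some $a_j$ covers $x_*$, so Lemma 1(c) shows that the endpoint is at most $r/(1-\eta)$. The bisection error is at most $\eta r$. Hence
$$r\le\hat r\le(1+3\eta)r.\tag{5}$$

**Lemma 3.** *Assume (1), and suppose that the cover is valid with $\eta\le\omega:=D/r^2\le1/2$. Then for every value of $X$,*
$$0\le Z_\pm\le U:=(M+1)e^{8D-r^2/2}.$$

*Proof.* Suppose $\langle a_j,x\rangle\ge t(1-\omega)r$ for some $j$ and some $t\ge1$. By (5) and $(1+3\omega)^2\le1+11\omega$,
$$\log\big((M+1)\tilde L(x)\big)\ge t(1-\omega)r^2-\tfrac12(1+11\omega)r^2\ge\tfrac12r^2-7D+\tfrac12(t-1)r^2.\tag{6}$$

If $Z_+>0$, write $X=tx'$ with $\ell(x')=\varepsilon$ and $t\ge1$. Then (6) holds at $X$ with this $t$. Lemma 1(b) gives $\ell(X)\le\varepsilon+(t-1)B$. Since $B\le D\le r^2/2$ and $\varepsilon\le D$, we obtain $Z_+\le U$.

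For $Z_-$, Jensen's inequality gives $\ell(x)\ge\langle\bar m,x\rangle-\mu^2/2$. Also $\mu^2\le B^2/r^2=\varepsilon\omega$. Maximizing over the ball of radius $r$ yields $r|\bar m|\le\varepsilon(1+\omega/2)$.

If $Z_->0$, then $\ell(X)<-\varepsilon$, so $\langle-\bar m,X\rangle>\varepsilon(1-\omega/2)$. In particular $\bar m\ne0$, and
$$\langle a_0,X\rangle\ge r\,\frac{1-\omega/2}{1+\omega/2}\ge(1-\omega)r.$$
The numerator of $Z_-$ is at most 1, so (6) with $t=1$ finishes the proof. ∎

**Proof of Corollary 1.** Lemma 1(d) gives the required lower bound on $\delta$. If $r^2<2D$, the upper bound follows from $\delta\le1$. Otherwise take a valid cover with $\eta=D/r^2$ and $M=(2/\eta)^{O(D)}$. Since $\mathbb EZ_\pm=\delta_\pm$, Lemma 3 gives $\delta\le U$. ∎

**Proof of Theorem 2.** With probability at least $1-2\beta/3$, every cover drawn is valid. Assume this. By (5), $r\le r_0\le5r/2$.

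If the algorithm uses naive Monte Carlo, then either (1) fails or $r^2\le13D$. In both cases Lemma 1 gives $\delta\ge e^{-O(D)}$. So $e^{O(D)}\alpha^{-2}\log(1/\beta)$ samples suffice.

Otherwise $r^2>2D$ and $\omega/7\le\eta\le\omega$, so Lemma 3 applies. By Lemma 1(d) and $r^2\le D/\eta$,
$$U/\delta\le(2/\eta)^{O(D)}\log(1/\beta).$$
Each of $Z_\pm$ is unbiased, lies in $[0,U]$, and has variance at most $U\delta$. By Bernstein's inequality, $(2/\eta)^{O(D)}\alpha^{-2}\log^2(1/\beta)$ samples estimate both means to within $\alpha\delta$, except with probability $\beta/3$. The larger estimate is then within $\alpha\delta$ of $\delta$.

Each sample costs $O(b(M+b))$ operations. Stage 1 costs $M\cdot\mathrm{poly}(b,D,1/\eta)$. Finally, Corollary 1 implies $r^2=O(D+\log(1/\delta))$, so $1/\eta=O(1+\log(1/\delta)/D)$. This gives the stated running time. ∎

## C Proofs for the Hard Instances

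In this appendix, $\varepsilon$ is fixed and $n\to\infty$.

### C.1 A torus of dominating points

Let $I_l(s)=\frac1{2\pi}\int_0^{2\pi}e^{s\cos\theta}\cos(l\theta)\,d\theta$. We use the standard facts that, for $s\ge0$,
$$I_l(s)\ge\frac{(s/2)^l}{l!},\qquad 1+\frac{s^2}4\le I_0(s)\le e^s,\qquad I_0(s)=\prod_{k\ge1}\Big(1+\frac{s^2}{j_k^2}\Big).$$
Here the $j_k$ are the positive zeros of the Bessel function $J_0$, and $j_1^2<6$. Consequently $w\mapsto\log I_0(\sqrt w)$ has second derivative at most $-(w+6)^{-2}$. Its derivative at zero is $1/4$. Put $\rho_l=I_l/I_0$.

We use two settings of parameters:

- **Nonnegative:** $a=\sqrt2$ and $s_0=1$.
- **Signed:** $a=0$ and $s_0=\sqrt{20\varepsilon/n}$.

For $\theta$ uniform on $[0,2\pi)^n$, let
$$u(\theta)=(a,\cos\theta_j,\sin\theta_j)_{j\le n}\in\mathbb R^{3n}.$$
When $a=\sqrt2$, a fixed orthogonal map sends each block to the nonnegative vector $\sqrt{2/3}\,\big(1+\cos(\theta_j-2\pi l/3)\big)_{l=0,1,2}$.

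Write $y=(t_j,s_j\cos\phi_j,s_j\sin\phi_j)_{j\le n}$ with $s_j\ge0$. Then
$$F(y):=\log\mathbb Ee^{\langle u(\theta),y\rangle}=\sum_j\big(at_j+\log I_0(s_j)\big).$$
Define
$$\lambda=\frac{\rho_1(s_0)}{s_0},\qquad t_0=\frac a\lambda,\qquad Y^2=n(t_0^2+s_0^2),\qquad F_0=n\big(at_0+\log I_0(s_0)\big).$$
For large $n$, the facts above give $1/6\le\lambda\le1/2$ and $F_0\ge ns_0^2/5\ge4\varepsilon$. On the torus $\mathbb T=\{t_j=t_0,\ s_j=s_0\text{ for all }j\}$ we have $|y|=Y$ and $F=F_0$.

Put $\Delta=\max_j|s_j-s_0|$ and $J=2(Y^2+7)^2/s_0^2$. Whenever $|y|^2\le Y^2+1$,
$$F(y)\le F_0+\tfrac\lambda2(|y|^2-Y^2)-\Delta^2/J.\tag{7}$$
Indeed, $at_j\le at_0+\lambda(t_j^2-t_0^2)/2$. The function $\log I_0(\sqrt w)$ has slope $\lambda/2$ at $w=s_0^2$. A second-order expansion there, together with $|s_j^2-s_0^2|\ge s_0|s_j-s_0|$, gives (7).

Finally let $H=2Y|u(\theta)|$, which does not depend on $\theta$. In the nonnegative setting $H=\Theta(n)$. In the signed setting $H=2\sqrt{20\varepsilon n}$.

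### C.2 Passing to a correlation matrix

Let $e^{-n}\le\tau\le n^{-4}$, and let $\psi$ be a real trigonometric polynomial with $\tau\|\psi\|_\infty\le1/n$. Define
$$\Xi(y)=\mathbb E\big[(1-\tau\psi(\theta))e^{\langle u(\theta),y\rangle}\big],\qquad b=\lceil e^{2H}\tau^{-3}\rceil,\qquad \sigma=\lceil\tau^{-2}\rceil.$$

**Lemma 4.** *There is a random invertible two-epoch matrix $\mathbf C$, nonnegative in the nonnegative setting, with the following properties with probability $1-o(1)$. Here $\mathbb R^{3n}$ is identified with a subspace of $\mathbb R^{2b}$.*

*(a) If $|y|\le Y$ and $\Xi(y)\ge e^{F_0}$, then $\sigma y\in\mathcal S$.*

*(b) If $Y_1^2\le Y^2+\tau$ and $\Xi\le e^{F_0-\tau/2}$ on the ball of radius $Y_1$, then $r\ge\sigma Y_1$.*

*(c) $1/\sigma\le\mu\le1$. In particular, (1) holds.*

*Proof.* Put
$$p=\frac{e^\varepsilon-1}{e^{F_0-\tau/4}-\Xi(0)}.$$
Since $F_0\ge4\varepsilon$ and $\Xi(0)=1+o(1)$, we have $0<p\le1/2$ for large $n$. Draw $\theta$, and let $v=u(\theta)$ with probability $p(1-\tau\psi(\theta))$ and $v=0$ otherwise. Then
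$$\Lambda(y):=\mathbb Ee^{\langle v,y\rangle}=e^\varepsilon+p\big(\Xi(y)-e^{F_0-\tau/4}\big).$$
We have $pe^{F_0-\tau/4}\ge\varepsilon$. So the hypothesis of (a) gives $\Lambda(y)\ge e^\varepsilon+\varepsilon\tau/4$. The hypothesis of (b) gives $\Lambda\le e^\varepsilon-\varepsilon\tau/8$ on the ball in question.

Draw independent copies $v_1,\dots,v_b$. On the ball of radius $2Y$, the functions $e^{\langle v_i,y\rangle}$ are bounded by $e^H$ and are $|u|e^H$-Lipschitz. This ball has a net of mesh $\varepsilon\tau/(100|u|e^H)$ whose size has logarithm $O(n^2)$. By Hoeffding's inequality, the empirical mean at a net point deviates by more than $\varepsilon\tau/100$ with probability $e^{-\Omega(1/\tau)}$. Since $1/\tau\ge n^4$, with probability $1-o(1)$ we have
$$\sup_{|y|\le2Y}\Big|\frac1b\sum_ie^{\langle v_i,y\rangle}-\Lambda(y)\Big|\le\frac{\varepsilon\tau}{16}.$$

Let $\xi=b^{-2}$, and let $\mathbf V$ be the $b\times b$ matrix with columns $v_i$, padded with zeros. In the nonnegative setting, first apply the orthogonal map above. Round its entries down to multiples of $\xi$, and set
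$$\mathbf C=\begin{pmatrix}\xi I&0\\ \mathbf V&\xi I\end{pmatrix}.$$
Then $\sigma m_i$ is within $O(\xi\sqrt n)$ of the embedded $v_i$, and $|m_i|^2=O(n\tau^4)$.

Let $y\in\mathbb R^{2b}$ satisfy $|y|\le2Y$, and let $y'$ be its projection onto $\mathbb R^{3n}$. Uniformly in $y$,
$$L(\sigma y)=(1+o(\tau))\,\frac1b\sum_ie^{\langle v_i,y'\rangle}.$$
The margins above exceed both errors, which proves (a) and (b).

For (c), note that $F_0\le H/2$, so $bp\to\infty$. Hence some $v_i$ is nonzero with probability $1-o(1)$. Then $\sigma\mu=\Theta(\sqrt n)$. ∎

### C.3 Encoding colorings

**Proof of Theorem 3.** Take a graph with $V$ vertices. As in Lokshtanov et al. (2018), divide the vertices into $n$ groups of size $k$, padding with isolated vertices. Each group has $K=3^k$ colorings, which we call labels. A pair of labels for two groups is *forbidden* if it creates a monochromatic edge inside their union.

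For $h\in\{0,\dots,K-1\}$, define the Fejér polynomial
$$f_h(\phi)=\frac1{K^2}\Big|\sum_{l=0}^{K-1}e^{\mathrm il(\phi-2\pi h/K)}\Big|^2.$$
These functions are nonnegative, sum to 1, and satisfy $f_h(2\pi h'/K)=\mathbf 1\{h=h'\}$. Each has degree less than $K$, and the absolute values of its Fourier coefficients sum to 1. Put
$$\Psi(\phi)=\sum_{j<j'}\ \sum_{(h,h')\text{ forbidden for }j,j'}f_h(\phi_j)f_{h'}(\phi_{j'}).$$
This is the expected number of forbidden pairs when each group $j$ independently takes label $h$ with probability $f_h(\phi_j)$. So $\Psi$ vanishes somewhere if the graph is 3-colorable, and $\Psi\ge1$ everywhere otherwise.

Obtain $\psi$ from $\Psi$ by dividing the $l$-th Fourier coefficient of every factor $f_h$ by $\rho_{|l|}(s_0)$. These divisors are at least $e^{-1}(s_0/(2K))^K$. The absolute values of the Fourier coefficients of $\psi$ therefore sum to at most
$$W=e^2n^2K^2(2K/s_0)^{2K}.$$
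Set $\tau=1/(4W^2J)$. Then $\tau\le n^{-4}$ and $\tau\|\psi\|_\infty\le1/n$. Both choices of $k$ below also give $\tau\ge e^{-n}$.

Tilt the law of $\theta$ by $e^{\langle u(\theta),y\rangle}$, and write $\mathbb E_y$ for the tilted expectation. The angles remain independent, and $\mathbb E_ye^{\mathrm il\theta_j}=\rho_{|l|}(s_j)e^{\mathrm il\phi_j}$. We have $|\rho_l|\le1$. Also $|\rho_l'|\le1$, since this derivative is a covariance of two cosines. Thus
$$\Xi(y)=e^{F(y)}(1-\tau\mathbb E_y\psi),\qquad |\mathbb E_y\psi-\Psi(\phi)|\le2W\Delta.$$

If the graph is 3-colorable, then $\Xi(y)=e^{F_0}$ at some $y\in\mathbb T$. Lemma 4(a) gives $r^2\le\sigma^2Y^2$.

If it is not, then for $|y|^2\le Y^2+\tau$, inequality (7) gives
$$\log\Xi(y)\le F_0+\frac\tau4-\frac{\Delta^2}J-\tau+2\tau W\Delta\le F_0-\frac{3\tau}4+\tau^2W^2J=F_0-\frac\tau2.$$
Lemma 4(b) gives $r^2\ge\sigma^2(Y^2+\tau)$.

By Lemmas 1(a) and 4(c), $r\le B\sigma$. Since $\log b=O(n)$, Corollary 1 yields $\log(1/\delta)=r^2/2+O(n^3)$. On the other hand, $\sigma^2\tau\ge n^{12}$. Given a factor-2 approximation $\hat\delta$, we can therefore decide colorability by comparing $\log(1/\hat\delta)$ with $\sigma^2(Y^2+\tau/2)/2$. Moreover, $\log(1/\delta)\le\tau^{-O(1)}$.

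The reduction runs in time $\mathrm{poly}(b)$. Working with $O(\log b)$ bits of precision changes any of the $b$ choices between $u(\theta)$ and $0$ with probability $o(1)$. It otherwise changes each matrix entry by $O(\xi)$, which the proof of Lemma 4 allows.

It remains to choose $k$.

*Part 1.* Use the nonnegative setting, with $k=\lfloor\frac12\log_3V\rfloor$ and $n=\lceil V/k\rceil$. Then $K\le\sqrt V$ and $\log(1/\tau)=O(\sqrt V\log V)=o(n)$. Hence $\log b=\Theta(V/\log V)$ and $\log(1/\delta)\le b^{o(1)}$. An algorithm as in part 1 would decide colorability in time $2^{O(cV)+o(V)}$.

*Part 2.* Use the signed setting, with $k=1$ and $n=V$. Then $1/\tau=n^{O(1)}$ and
$$\log b=4\sqrt{20\varepsilon n}+O(\log n)\le18\sqrt{\varepsilon V}.$$
Hence $\log(1/\delta)\le(\log b)^{O(1)}$. An algorithm as in part 2 would decide colorability in time $e^{324cV+o(V)}$.

For small enough $c$, independent of $\varepsilon$, both conclusions contradict randomized ETH. ∎

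**Proof of Proposition 1.** Use the signed setting with $\psi=0$ and $\tau=e^{-2\sqrt{\varepsilon n}}$. Fix an instance satisfying Lemma 4. For large $n$ we have $\log b\le24\sqrt{\varepsilon n}$. Hence $n\ge\log^2b/(576\varepsilon)$ and $\eta\ge\sqrt\tau$.

Lemma 4(a) gives $\sigma\mathbb T\subset\mathcal S$. By (7) and $\lambda\ge1/6$, we have $F\le F_0-\tau/2$ whenever $|y|^2\le Y^2-6\tau$. Lemma 4(b) then gives $r\ge(1-\eta)\sigma Y$ for large $n$.

Each halfspace of a cover is thus at distance at least $(1-2\eta)\sigma Y$ from the origin. It meets the sphere of radius $\sigma Y$ in a set of diameter at most $4\sqrt\eta\,\sigma Y$. Since $Y^2=ns_0^2$, any two points of $\sigma\mathbb T$ in this set satisfy
$$\sum_j|e^{\mathrm i\phi_j}-e^{\mathrm i\phi_j'}|^2\le16\eta n.$$
Their angle vectors are therefore within Euclidean distance $2\pi\sqrt{\eta n}$, modulo $2\pi$.

The unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So one halfspace covers at most a fraction $(2\pi e\eta)^{n/2}\le\eta^{n/4}$ of the torus, where we used $\eta\le1/300$. At least $\eta^{-n/4}$ halfspaces are needed. ∎
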